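# How strongly can hierarchical variance parameters be penalized? Sharp asymptotic minimax bounds for the gamma penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum penalized likelihood estimator of Chung et al. (2012) keeps group-level variances off the boundary by means of a gamma penalty, with shape $\alpha=2$ by default. We determine how much of this protection is available without an increase in worst-case risk. We work in the Gaussian limit that governs $K$ small variance components when the number of groups is large, with squared error weighted by the Fisher information. The default is minimax if and only if the unconstrained estimates of the components are pairwise nonpositively correlated. This covers nested varying-intercept models, balanced or not, but excludes some crossed and stratified models. No shape above 2 is minimax in any design. Over all designs the worst-case risk is exactly $K+\frac12\{K(\alpha-1)-1\}_+$, against a minimax value of $K$, so the largest shape that is always minimax is $1+1/K$. No product of log-concave penalties with the same margin from zero, chosen without regard to the design, has a smaller worst-case risk. For balanced varying-slope models with known residual variance, the Wishart form of the penalty is minimax exactly when $\alpha\le2$, in every dimension.

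**Keywords:** Minimax Estimation, Multilevel Model, Penalized Likelihood, Variance Estimation

# 1 Introduction

Maximum likelihood (ML) estimates of group-level variances are often zero, even when the groups are known to differ. Chung et al. (2012) remove these boundary estimates by multiplying the likelihood by a gamma density in the group-level standard deviation $\sigma$. When the rate parameter tends to zero, this factor is $\sigma^{\alpha-1}$. They recommend $\alpha=2$, because the resulting maximum penalized likelihood (MPL) estimate is then about one standard error from zero when the ML estimate is zero. They also suggest extending the method to models with more levels and, through the Wishart density, to covariance matrices (see also Chung et al., 2015).

Their simulations find no clear winner between $\alpha=2$ and $\alpha=3$, and their theory concerns a single variance parameter. We therefore ask whether the penalty can be made stronger at no cost, and whether it can safely be applied to each of several variance components. We measure cost by worst-case risk, using the constant risk of the unconstrained estimator as the benchmark.

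With many groups, the problem becomes that of estimating a normal mean restricted to a cone. The unconstrained estimator is minimax there (Tsukuma and Kubokawa, 2008; Marchand and Strawderman, 2012), and so is its projection onto the cone, the ML estimator. The posterior mean under a flat prior is also minimax. Katz (1961) proved this for a half-line, and Hartigan (2004) extended the risk bound to all convex sets. For a single nonnegative mean, further minimax estimators have been found by sign-change arguments (Maruyama and Iwasaki, 2005; Marchand and Nicoleris, 2018), and the one-component case of our problem yields to the same technique. Kubokawa and Strawderman (2011) study failures of minimaxity when the target is a set of linear combinations of nonnegative means. These results do not cover posterior modes under priors that vanish on the boundary of a multidimensional cone, and we know of no earlier minimax characterization for such estimators.

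## 1.1 Outline of the results

All our risk statements concern the large-sample Gaussian problem and the information-weighted loss defined in Section 2. Section 3 characterizes the designs in which the default is minimax and shows that no larger shape is ever minimax. It then gives a lower bound for general penalties, with a matching upper bound, and treats the Wishart penalty. Section 4 applies the results to common multilevel designs, and Section 5 discusses their limits. The longer proofs are in the supplementary materials that follow it.

## 1.2 Risk at the boundary for a simple model

Let $y_j\sim N(0,1+\sigma^2)$ independently for $j=1,\dots,J$. Put $\tau=\sqrt{J/2}\,\sigma^2$ and $X=\sqrt{J/2}\,(J^{-1}\sum_j y_j^2-1)$. For large $J$, $X$ is approximately $N(\tau,1)$, and the MPL estimate of $\tau$ approximately maximizes $-\frac12(t-X)^2+b\log t$, where $b=(\alpha-1)/2$. The maximizer is

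$$t(X)=\tfrac12\left(X+\sqrt{X^2+4b}\right).$$

It satisfies $t^2=Xt+b$ and $t(x)-t(-x)=x$. For $X\sim N(0,1)$ it follows that

$$E\,t(X)^2=\tfrac12+b=\alpha/2. \tag{1}$$

The minimax risk is 1. Thus the default, although chosen for other reasons, uses up exactly the risk available at the boundary. Any estimator that is everywhere at least as large as the default, and larger with positive probability, fails to be minimax.

# 2 Maximum penalized likelihood estimation of several variance components

## 2.1 The model and its Gaussian limit

We observe $J$ independent blocks with a common design,

$$\mathbf y_j\sim N(0,V),\qquad V=v_0A_0+v_1A_1+\dots+v_KA_K. \tag{2}$$

Here $A_0=I$, and the matrices $A_0,\dots,A_K$ are positive semidefinite and linearly independent. The design within a block may be unbalanced. We treat the mean as known and the residual variance $v_0$ as unknown. The MPL estimator $\hat v$ maximizes the log-likelihood plus

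$$(\alpha-1)\sum_{k=1}^K\log\sqrt{v_k}=b\sum_{k=1}^K\log v_k,\qquad b=\frac{\alpha-1}2>0. \tag{3}$$

The boundary matters when the components are comparable to their standard errors. We therefore let the true values be $v_0=\sigma_\epsilon^2$ and $v_k=\tau_k/\sqrt J$, with $\tau\in[0,\infty)^K$. Let $\mathcal I_{kl}=\operatorname{tr}(A_kA_l)/(2\sigma_\epsilon^4)$ for $0\le k,l\le K$, and let $\Omega$ be the block of $\mathcal I^{-1}$ with indices $1,\dots,K$. This is the asymptotic covariance matrix of the unconstrained estimates of $\tau$.

**Property 1.** *As $J\to\infty$, $\sqrt J(\hat v_1,\dots,\hat v_K)$ converges in distribution to $t(X)$, where $X\sim N(\tau,\Omega)$,*

$$t(X)=\arg\max_t\left\{-\tfrac12(t-X)^T\Omega^{-1}(t-X)+h(t)\right\}, \tag{4}$$

*and $h(t)=b\sum_k\log t_k$ on $(0,\infty)^K$.*

This is a penalized version of the usual boundary asymptotics (Self and Liang, 1987); see Supplement A.

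## 2.2 Risk and minimaxity

We evaluate $t$ by

$$R_\Omega(\tau)=E\left[(t-\tau)^T\Omega^{-1}(t-\tau)\right].$$

This loss is the quadratic approximation to twice the Kullback–Leibler divergence, with the residual variance profiled out. The estimator $X$ has constant risk $K$. If $\tau$ ranges over a convex cone with nonempty interior, every estimator has supremum risk at least $K$ (Marchand and Strawderman, 2012, Theorem 1). An estimator is therefore *minimax* exactly when its risk never exceeds $K$.

## 2.3 General penalty functions

Let $C\ne\mathbb R^K$ be a nonempty open convex cone, and let $\tau$ range over its closure. A *penalty* is a continuously differentiable function $h$ on $C$ that

- (i) tends to $-\infty$ at every boundary point of $C$, and
- (ii) satisfies $h(t)\le a_0+a_1|t|$ for some constants $a_0,a_1$.

The maximum in (4) is then attained, and $t(X)$ denotes any measurable choice of maximizer. It satisfies

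$$t=X+\Omega s,\qquad s=\nabla h(t). \tag{5}$$

We call $h$ *regular of degree* $B>0$ if it is concave and twice continuously differentiable, with $h(ct)=h(t)+B\log c$ for all $c>0$. In that case $t$ and $s$ are unique, Lipschitz and continuously differentiable in $X$, and Euler's identity gives $t^Ts=B$. The gamma penalty (3) is regular of degree $Kb$, with $s_k=b/t_k$.

# 3 Theoretical properties

## 3.1 Two identities for the risk

**Property 2.** *For a regular penalty of degree $B$,*

$$R_\Omega(\tau)=K+B-E\left[(2\tau-X)^Ts\right]. \tag{6}$$

*For the gamma penalty, in addition,*

$$R_\Omega(0)+R_{\Omega^{-1}}(0)=\alpha K. \tag{7}$$

*Proof.* By (5), the risk is $K+E[s^T\Omega s+2(X-\tau)^Ts]$, and $s^T\Omega s=B-X^Ts$. This gives (6).

For the gamma penalty, (5) can be written as $s=Y+\Omega^{-1}t$, with $Y=-\Omega^{-1}X$ and $t_k=b/s_k$. Thus $s$ is the MPL estimate for the observation $Y$, which is $N(0,\Omega^{-1})$ when $\tau=0$. Taking expectations in
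$$X^T\Omega^{-1}X=t^T\Omega^{-1}t+s^T\Omega s-2Kb$$
gives (7). $\square$

The pairing of $t$ and $s$ is an instance of the decomposition of Moreau (1965).

## 3.2 Designs in which the default is minimax

**Theorem 3.** *Consider (4) with the gamma penalty of shape $\alpha>1$.*

- *(a) If $\Omega_{kl}\le0$ for all $k\ne l$, then $R_\Omega(\tau)\le K\max(1,\alpha/2)$ for all $\tau\in[0,\infty)^K$.*
- *(b) For $\alpha=2$, the estimator is minimax if and only if $\Omega_{kl}\le0$ for all $k\ne l$.*
- *(c) For $\alpha>2$ and every $\Omega$, we have $\sup_\tau R_\Omega(\tau)\ge K+(\alpha-2)/2$, so the estimator is not minimax.*

*Proof.* See Supplement B. $\square$

Equation (5) shows why the signs matter. The penalty on component $l$ moves component $k$ by $\Omega_{kl}s_l$. With a positive covariance the two penalties reinforce each other, and by (1) the default has no risk to spare. With nonpositive covariances, we show that the combined effect of all other components is no worse than that of one logarithmic barrier placed above $t_k$. This reduces the problem to an inequality in one dimension.

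## 3.3 The worst case over designs

A default penalty is fixed before the design is seen. The next theorem bounds what such a penalty can achieve, and shows that regular penalties attain the bound.

**Theorem 4.** *Let $h$ be a penalty that does not depend on $\Omega$.*

*(a) Suppose that $\liminf_{x\downarrow0}x\frac{d}{dx}h(xu)\ge B$ for some $u\in C$ and $B>0$. Then, for every $\varepsilon>0$ and all sufficiently small $\delta>0$,*

$$\liminf_{m\to\infty}R_{\Omega_m}(0)\ge K+B-\tfrac12-\varepsilon$$

*along every sequence of positive definite matrices $\Omega_m\to\delta^2uu^T$.*

*(b) If $h$ is regular of degree $B$, then*

$$\sup_\Omega\,\sup_\tau R_\Omega(\tau)=K+\left(B-\tfrac12\right)_+.$$

*In particular, the gamma penalty has worst-case risk $K+\frac12\{K(\alpha-1)-1\}_+$, and it is minimax for every $\Omega$ if and only if $\alpha\le1+1/K$.*

*Proof.* See Supplements C and D. $\square$

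The worst-case risk of the default is thus $(3K-1)/2$. Section 4 gives models of the form (2) that approach it. Part (a) also applies to gamma densities with a positive rate. For products of lognormal or inverse-gamma densities it applies with every $B$, so their worst-case risk is infinite.

To compare penalties that give equal protection, say that a one-component penalty has *margin* $\kappa>0$ if $t(0)\ge\kappa\sqrt\Omega$ for all sufficiently small $\Omega$. That is, an unconstrained estimate of zero is moved by at least $\kappa$ standard errors on the variance scale. The gamma penalty has margin $\sqrt b$.

**Property 5.** *Let $h(t)=\sum_kh_k(t_k)$, where each $h_k$ is a concave penalty on $(0,\infty)$ with margin $\kappa$, not depending on $\Omega$. Then its worst-case risk is at least $K+(K\kappa^2-\frac12)_+$. The gamma penalty with $\alpha=1+2\kappa^2$ attains this value.*

*Proof.* Concavity and condition (i) imply $h_k'(x)\to\infty$ as $x\downarrow0$. By (5), a small $x$ is the estimate at $X=0$ when $\Omega=x/h_k'(x)$. The margin condition therefore gives $xh_k'(x)\ge\kappa^2$ for small $x$. Now apply Theorem 4 with $u=(1,\dots,1)^T$ and $B=K\kappa^2$. $\square$

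Within this class, minimaxity in all designs forces the margin down to at most $1/\sqrt{2K}$.

## 3.4 Extension to the Wishart penalty

Suppose that each group supplies estimates of $q$ varying coefficients, with a common known error covariance matrix that we transform to the identity. Their group-level covariance matrix $\Sigma$ is of order $J^{-1/2}$. After rescaling, the Gaussian problem is to estimate a positive semidefinite $\Theta$ from $X=\Theta+Z$, with loss $\operatorname{tr}(T-\Theta)^2$. Here $Z$ is standard normal on the symmetric matrices with the trace inner product, a space of dimension $K=q(q+1)/2$.

Gamma penalties on the eigenvalues of $\Sigma^{1/2}$ give $h(T)=b\log\det T$. The choice $\alpha=2$ is the factor $|\Sigma|^{1/2}$.

**Theorem 6.** *In this problem, for every $q\ge1$ and $\alpha>1$, the MPL estimator is minimax if and only if $\alpha\le2$.*

*Proof.* See Supplement E. $\square$

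This penalty is regular of degree $qb$. By Theorem 4, $\alpha\le1+1/q$ remains sufficient when $X$ has an arbitrary covariance and the loss is weighted accordingly.

# 4 Application: nested, crossed and stratified designs

Consider varying intercepts for $K$ grouping factors. Then $A_k$ has entry 1 where two observations share a level of factor $k$, and 0 elsewhere. Let $N_{kl}$ count the unordered pairs of distinct observations in a block that share a level of both factor $k$ and factor $l$.

With $n$ observations per block, $\operatorname{tr}A_k=n$ and $\operatorname{tr}(A_kA_l)=n+2N_{kl}$. Taking the Schur complement in $\mathcal I$ gives

$$\Omega=\sigma_\epsilon^4N^{-1}.$$

The condition of Theorem 3 can therefore be checked by counting pairs.

**Nested factors.** Order the factors from finest to coarsest. Then $N_{kl}=N_{kk}$ for $k\le l$, and $N^{-1}$ is tridiagonal with off-diagonal entries $-1/(N_{k+1,k+1}-N_{kk})$. The default is minimax for any number of levels and any group sizes.

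**Two factors.** Since $N_{12}\ge0$, the default is minimax for any two factors.

**Two factors crossed within a third.** Let each block be a table with at least two rows and two columns and one observation per cell. Let the intercept vary by row, by column and by block. An example is a classification by school and neighborhood within cities. If $n_1$, $n_2$ and $n_3$ pairs share a row, a column and neither, then

$$N=\begin{pmatrix}n_1&0&n_1\\0&n_2&n_2\\n_1&n_2&n_1+n_2+n_3\end{pmatrix},\qquad (N^{-1})_{12}=\frac1{n_3}>0.$$

The default is not minimax.

**Stratum-specific variances.** Now let each of $K\ge2$ strata have its own group-level variance, with a common residual variance. In each block, let every stratum contribute one group of size two and $n-2$ groups of size one. Then $\operatorname{tr}A_0=Kn$, and for distinct $k,l\ge1$ we have $\operatorname{tr}A_k=n$, $\operatorname{tr}A_k^2=n+2$ and $\operatorname{tr}(A_kA_l)=0$. Hence

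$$\Omega=\frac{\sigma_\epsilon^4}{n+2}\left(2I+\frac nK\mathbf 1\mathbf 1^T\right)\longrightarrow\frac{\sigma_\epsilon^4}K\mathbf 1\mathbf 1^T\qquad(n\to\infty).$$

The default is not minimax for any $n\ge2$. The limit has the form required in Theorem 4(a), with $u=\mathbf 1$ and $\delta=\sigma_\epsilon^2/\sqrt K$. The worst-case risk of the gamma penalty, the threshold $1+1/K$ and Property 5 are therefore unchanged if $\Omega$ must come from a model of the form (2).

# 5 Discussion

In the large-sample problem, the default of Chung et al. (2012) is the strongest gamma penalty that is minimax for one variance, for nested varying intercepts, and for balanced varying slopes with known residual variance. A single positive correlation between variance estimates removes this guarantee. A common shape intended for all designs can be no larger than $1+1/K$.

The lower bounds concern modes under fixed penalties. They do not rule out non-degenerate minimax estimation by other means: the posterior mean of Hartigan (2004) is interior and minimax for every $\Omega$, although it requires integration over the cone.

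Our results make no claim for a fixed small $J$ or for loss on the standard deviation scale. Nor does minimaxity imply an improvement on ML, which has risk $1/2$ at the boundary in Section 1.2. For a particular design with a positive correlation, we have not determined which shapes between $1+1/K$ and 2 are minimax.

# Supplementary materials

We use the identity of Stein (1981): if $X\sim N(\tau,I)$, then $E[(X-\tau)^TF(X)]=E[\operatorname{div}F(X)]$. It holds for continuously differentiable $F$ when $F$ and its derivative have polynomial growth. The standard normal density is denoted by $\phi$.

## A Proof of Property 1

Let $S=J^{-1}\sum_j\mathbf y_j\mathbf y_j^T$, which tends to $\sigma_\epsilon^2I$ in probability. Let $\mu_i$ be the eigenvalues of $S^{-1/2}VS^{-1/2}$. The estimator minimizes

$$\sum_i\left(\log\mu_i+\mu_i^{-1}-1\right)-\frac{2b}J\sum_{k\ge1}\log v_k$$

over $v\ge0$ with $V$ nonsingular. Since $v_kA_k\preceq V$, each $v_k$ is at most a constant times $\max_i\mu_i$ when $S$ is near $\sigma_\epsilon^2I$.

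For large $J$, the criterion therefore diverges if $V$ becomes singular or unbounded, or if $v_k\to0$ for some $k\ge1$. Hence a minimizer exists with probability tending to one. At $v=(\sigma_\epsilon^2,J^{-1/2},\dots,J^{-1/2})$ the criterion is $o_p(1)$. The function $\log\mu+\mu^{-1}-1$ vanishes only at 1, diverges at 0 and grows like $\log\mu$ at infinity. Thus all $\mu_i\to1$ at the minimizer. It follows that $\hat V\to\sigma_\epsilon^2I$ and $\hat v\to v^0=(\sigma_\epsilon^2,0,\dots,0)$ in probability.

Put $w=\sqrt J(\hat v-v^0)$. The penalized score equations are exactly

$$\hat{\mathcal I}w=\hat\xi+(0,b/w_1,\dots,b/w_K)^T,$$

where

$$\hat{\mathcal I}_{kl}=\tfrac12\operatorname{tr}(\hat V^{-1}A_k\hat V^{-1}A_l),\qquad \hat\xi_k=\tfrac12\sqrt J\operatorname{tr}\{\hat V^{-1}A_k\hat V^{-1}(S-\sigma_\epsilon^2I)\}.$$

We have $\hat{\mathcal I}\to\mathcal I$ in probability. By the central limit theorem, $\hat{\mathcal I}^{-1}\hat\xi$ converges in distribution to $N((0,\tau),\mathcal I^{-1})$.

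Multiply the score equations by $\hat{\mathcal I}^{-1}$ and keep the last $K$ rows. This gives (5) for a pair $(\hat X,\hat\Omega)$ that converges in distribution to $(X,\Omega)$. The positive solution of (5) is unique, and it is continuous in $(X,\Omega)$ by the implicit function theorem. The continuous mapping theorem completes the proof. $\square$

## B Proof of Theorem 3

### B.1 An inequality for two barriers

**Lemma 7.** *Let $b>0$ and $0<L\le\infty$. Let $u(x)\in(0,L)$ be the increasing function defined by*

$$x=u+\frac b{L-u}-\frac bu, \tag{8}$$

*where the middle term is zero if $L=\infty$. Put $s(x)=b/u(x)$. If $X\sim N(\tau,1)$ with $\tau\ge0$, then*

$$E[(2\tau-X)s(X)]\ge\min\left(b,\tfrac12\right).$$

*The inequality is strict if $\tau=0$ and $L<\infty$.*

*Proof.* First let $\tau=0$. For $x>0$, put $u_1=u(-x)$, $u_2=u(x)$, and

$$m=\frac b{u_1u_2},\qquad \tilde m=\frac b{(L-u_1)(L-u_2)}.$$

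Subtracting the two instances of (8) gives $2x=(u_2-u_1)(1+\tilde m+m)$. Hence

$$s(-x)-s(x)=m(u_2-u_1)=\frac{2m}{1+\tilde m+m}\,x.$$

If $L=\infty$, then $\tilde m=0$, and adding the two instances gives $m=1$. If $L<\infty$, adding them gives

$$(m-1)(u_1+u_2)=\tilde m\,(2L-u_1-u_2).$$

Equation (8) has the symmetry $u(L-x)=L-u(x)$. Since $-x<L-x$, we get $u_1+u_2<L$, and so $m>1+\tilde m$.

In both cases $s(-x)-s(x)\ge x$, strictly if $L<\infty$. Therefore

$$E_0[-Xs(X)]=\int_0^\infty x\{s(-x)-s(x)\}\phi(x)\,dx\ge\tfrac12, \tag{9}$$

again strictly if $L<\infty$.

For general $\tau$ we use a sign-change argument (Karlin, 1968). Put $\tilde s=b/(L-u)$. From (8),

$$xs=b+s\tilde s-s^2,\qquad s'=-P,\qquad P=\frac{s^2}{b+s^2+\tilde s^2}.$$

Stein's identity gives $E_\tau[(2\tau-X)s]=E_\tau[Xs-2s']$. We must therefore show that $E_\tau f(X)\ge0$, where

$$f=xs-2s'-\min\left(b,\tfrac12\right)=\left(b-\tfrac12\right)_+-PG,\qquad G=\left(1-\frac{\tilde s}s\right)(b+s^2+\tilde s^2)-2.$$

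If $u\ge L/2$, then $G<0$ and $f>0$. On $u<L/2$, the quantities $P$, $1-\tilde s/s$ and $s^2+\tilde s^2$ are all positive and decreasing in $u$. Thus, if $f$ is negative at some $x$, it is negative at all smaller $x$.

Also, $f\to-\infty$ as $x\to-\infty$, while $E_0f\ge0$ by (9). So there is a finite $x_*$ with $f<0$ to its left and $f\ge0$ to its right. For $\tau\ge0$,

$$E_\tau f=e^{-\tau^2/2}E_0[fe^{\tau X}]\ge e^{-\tau^2/2+\tau x_*}E_0f\ge0.\qquad\square$$

### B.2 Proof of part (a)

By (6), it suffices to show for each $k$ that

$$E[(2\tau_k-X_k)s_k]\ge\min\left(b,\tfrac12\right). \tag{10}$$

Take $k=1$. Rescaling a coordinate changes the penalty only by a constant, so we may assume $\Omega_{11}=1$. Write

$$\Omega=\begin{pmatrix}1&-r^T\\-r&\Gamma+rr^T\end{pmatrix},$$

where $r$ has nonnegative entries and $\Gamma$ is positive definite. If $K=1$ or $r=0$, then (10) is Lemma 7 with $L=\infty$. Assume from now on that $r\ne0$.

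Let a subscript $-$ denote coordinates $2,\dots,K$. The vector $Y=X_-+rX_1$ is independent of $X_1$, and we condition on it. Equations (5) become

$$t_1=X_1+s_1-r^Ts_-,\qquad t_-=Y-rt_1+\Gamma s_-.$$

The second equation is (5) for covariance matrix $\Gamma$ and observation $Y-rt_1$. Let $s_-(u)$ be its solution when $t_1=u$, and put $c(u)=r^Ts_-(u)>0$. Then

$$X_1=t_1+c(t_1)-\frac b{t_1}. \tag{11}$$

Let $D=\operatorname{diag}(b/s_l^2)_{l\ge2}$. Differentiating the second equation gives $c'=r^T(\Gamma+D)^{-1}r$. Therefore

$$0\le c'\le r^TD^{-1}r=\frac1b\sum_{l\ge2}r_l^2s_l^2\le\frac{c^2}b.$$

The last inequality uses $r_ls_l\ge0$. In particular, the right side of (11) is increasing in $t_1$, and $(b/c)'\ge-1$.

Let $u_0$ be the value of $t_1$ at $X_1=2\tau_1$, and put $L=u_0+b/c(u_0)<\infty$. Integrating $(b/c)'\ge-1$ gives

$$c(u)\ge\frac b{L-u}\quad(0<u\le u_0),\qquad c(u)\le\frac b{L-u}\quad(u_0\le u<L).$$

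Compare (11) with (8) for this $L$. We obtain $t_1\le u(X_1)$ when $X_1\le2\tau_1$, and $t_1\ge u(X_1)$ when $X_1\ge2\tau_1$. In either case

$$(2\tau_1-X_1)\frac b{t_1}\ge(2\tau_1-X_1)\frac b{u(X_1)}.$$

Since $L$ depends on the data only through $Y$, Lemma 7 applies conditionally. This proves (10) and part (a).

The strict part of the lemma also shows that

$$R_\Omega(0)<K\quad\text{if }\alpha=2\text{ and the off-diagonal entries of }\Omega\text{ are nonpositive and not all zero.} \tag{12}$$

### B.3 Proof of parts (b) and (c)

Let $\mathcal S$ be a nonempty set of coordinates, and let $\Omega_{\mathcal S}$ be the corresponding principal submatrix. We claim that

$$\sup_\tau R_\Omega(\tau)\ge K-|\mathcal S|+R_{\Omega_{\mathcal S}}(0). \tag{13}$$

Set $\tau_k=0$ on $\mathcal S$ and $\tau_k=M$ elsewhere. Write $X=\tau+Z$, and let $M\to\infty$ with $Z$ fixed. Since
$$s^T\Omega s=Kb-X^Ts\le Kb-Z^Ts,$$
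the vector $s$ stays bounded. By (5), $t_k\to\infty$ and $s_k\to0$ for $k\notin\mathcal S$.

For $k\in\mathcal S$, both $t_k$ and $s_k$ are bounded, and $t_ks_k=b$. Every limit point therefore solves (5) for $(Z_{\mathcal S},\Omega_{\mathcal S})$. So $s_{\mathcal S}$ converges to the unique solution $s^*$ of that problem.

The loss is $(Z+\Omega s)^T\Omega^{-1}(Z+\Omega s)$. By Fatou's lemma, the limit inferior of the risk is at least

$$K+E\left[s^{*T}\Omega_{\mathcal S}s^*+2Z_{\mathcal S}^Ts^*\right]=K-|\mathcal S|+R_{\Omega_{\mathcal S}}(0).$$

This proves (13). Taking $|\mathcal S|=1$ and using (1) gives part (c).

For part (b), sufficiency follows from part (a). Conversely, suppose $\Omega_{kl}>0$ for some $k\ne l$, and take $\mathcal S=\{k,l\}$. The off-diagonal entry of $\Omega_{\mathcal S}^{-1}$ is negative, so (12) gives $R_{\Omega_{\mathcal S}^{-1}}(0)<2$. By (7), $R_{\Omega_{\mathcal S}}(0)>2$. Now (13) shows that the supremum risk exceeds $K$. $\square$

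## C Proof of Theorem 4(a)

Fix $\delta>0$ and put $e=u/|u|$, so that $\Omega_m^{1/2}\to\delta|u|ee^T$. Write $X=\Omega_m^{1/2}Z$, with $Z=ze+Z_\perp$ standard normal and $Z_\perp$ orthogonal to $e$. Hold $Z$ fixed. The loss at $\tau=0$ is $|y_m|^2$, where $y_m=\Omega_m^{-1/2}t$ maximizes

$$h(\Omega_m^{1/2}y)-\tfrac12|y-Z|^2.$$

Compare $y_m$ with $y=xe+Z_\perp$. The limit inferior of the maximum is at least

$$Q(x)=h(x\delta u)-\tfrac12(x-z)^2\qquad\text{for every }x>0.$$

Condition (ii) then shows that $y_m$ is bounded. By condition (i), any limit point $x^*e+y_\perp$ has $x^*>0$. It also satisfies
$$Q(x^*)-\tfrac12|y_\perp-Z_\perp|^2\ge\sup Q.$$
Hence $y_\perp=Z_\perp$, and $x^*$ maximizes $Q$. If $x_\delta(z)$ denotes the smallest maximizer of $Q$, Fatou's lemma gives

$$\liminf_mR_{\Omega_m}(0)\ge K-1+E\,x_\delta(z)^2.$$

Next let $\delta\to0$. The point $\delta x_\delta$ maximizes $h(au)-(a-\delta z)^2/(2\delta^2)$ over $a>0$. Fix $\eta>0$. For $a\ge\eta$ and $4\delta|z|\le\eta$,

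$$(a-\delta z)^2-(\eta/2-\delta z)^2\ge a^2/2.$$

Together with condition (ii), this shows that $\eta/2$ gives a larger value than every $a\ge\eta$ once $\delta$ is small. Thus $\delta x_\delta\to0$.

The equation $Q'(x_\delta)=0$ now gives

$$x_\delta(x_\delta-z)=a\frac d{da}h(au)\Big|_{a=\delta x_\delta}\ge B-o(1).$$

Therefore $\liminf_{\delta\to0}x_\delta\ge\frac12(z+\sqrt{z^2+4B})$. By Fatou's lemma and (1), $\liminf_{\delta\to0}Ex_\delta^2\ge B+\frac12$. $\square$

## D Proof of Theorem 4(b)

Part (a) and the minimax bound show that the supremum is at least $K+\Delta$, where $\Delta=(B-\frac12)_+$. It remains to prove the upper bound. Define

$$\gamma(\lambda)=\tfrac12\left(\sqrt{\lambda^2+4B}-\lambda\right).$$

This function is positive, decreasing and convex. It satisfies $\gamma^2+\lambda\gamma=B$ and $\gamma'=-\gamma^2/(B+\gamma^2)$.

**Lemma 8.** *There is a continuously differentiable Lipschitz function $U\ge0$ on $\mathbb R$ such that $W=U-2\gamma$ is nonpositive and nondecreasing, and*

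$$W'-\lambda U-\gamma^2\ge-\Delta. \tag{14}$$

*Proof.* Let $a=\min\{1,4B/(2B+1)\}$ and $\psi=a(B+\frac12-\gamma^2)$. The function $\psi$ is increasing and concave, with bounded second derivative. By (1) and symmetry, $E\psi(Z)=0$ for $Z\sim N(0,1)$.

We use the semigroup solution of Stein's equation (Barbour, 1990),

$$W(\lambda)=-\int_0^1E\psi'(Z_\rho)\,d\rho,\qquad Z_\rho=\rho\lambda+\sqrt{1-\rho^2}\,Z.$$

Then $W\le0$, and $W'$ is nonnegative and bounded. Integrating
$$\frac d{d\rho}E\psi(Z_\rho)=\lambda E\psi'(Z_\rho)-\rho E\psi''(Z_\rho)$$
over $(0,1)$ gives $W'-\lambda W=\psi$.

Put $U=W+2\gamma$. Since $2B-a(B+\frac12)=\Delta$,

$$U'-\lambda U=(2-a)\gamma^2+2\gamma'-\Delta=\gamma^2\left(2-a-\frac2{B+\gamma^2}\right)-\Delta. \tag{15}$$

The first equality and $a\le1$ give (14). If the right side of (15) is positive at some $\lambda$, it is positive at all smaller $\lambda$, because $\gamma$ is decreasing. As $(U\phi)'=(U'-\lambda U)\phi$, the function $U\phi$ first increases and is then nonincreasing. It vanishes at $\pm\infty$, so $U\ge0$. $\square$

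A linear change of coordinates preserves regularity and degree, so we may take $\Omega=I$. Let $H=-\nabla^2h(t)$. By (5), the Jacobian of $s$ with respect to $X$ is $-M$, where $M=I-(I+H)^{-1}$ and $0\preceq M\preceq I$.

Differentiating $t^T\nabla h(t)=B$ gives $Ht=s$ and $t^THt=B$. The Cauchy–Schwarz inequality then gives $H\succeq ss^T/B$, a standard fact about logarithmically homogeneous barriers (Nesterov and Nemirovskii, 1994). Since inversion reverses the matrix order,

$$M\succeq\frac{ss^T}{B+|s|^2}. \tag{16}$$

We also have $\tau^Ts\ge0$. Indeed, for $\tau\in C$ the concave function $c\mapsto h(t+c\tau)=B\log c+h(\tau+t/c)$ tends to infinity, so its derivative at zero is positive. The inequality extends to the closure of $C$.

Put $e=s/|s|$ and $\lambda=X^Te=B/|s|-|s|$, so that $|s|=\gamma(\lambda)$. Put $m_1=e^TMe$ and $m_2=\operatorname{tr}M-m_1\ge0$. By (16), $m_1\ge|\gamma'(\lambda)|$. Stein's identity gives

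$$R_I(\tau)-K=E[\gamma^2-2m_1-2m_2].$$

Consider the vector field $F(X)=U(\lambda)e$. We have $\nabla\lambda=Me/|\gamma'|$, and the Jacobian of $e$ is $-(I-ee^T)M/\gamma$. Since $|\lambda|\le|X|$, both $F$ and its derivative have polynomial growth. Moreover,

$$\operatorname{div}F-X^TF=\frac{U'm_1}{|\gamma'|}-\frac{Um_2}\gamma-\lambda U.$$

Subtracting the risk integrand and using Lemma 8,

$$\begin{aligned}
\operatorname{div}F-X^TF-(\gamma^2-2m_1-2m_2)&=\frac{W'm_1}{|\gamma'|}-\frac{Wm_2}\gamma-\lambda U-\gamma^2\\
&\ge W'-\lambda U-\gamma^2\ \ge\ -\Delta.
\end{aligned}$$

Finally, $E[\operatorname{div}F-X^TF]=-E[\tau^TF]\le0$, because $U\ge0$ and $\tau^Ts\ge0$. Hence $R_I(\tau)\le K+\Delta$. $\square$

## E Proof of Theorem 6

Take $\gamma$, $U$ and $W$ from Supplement D with $B=b$, and apply them to symmetric matrices through their eigenvalues. The equation $T=X+bT^{-1}$ has the positive definite solution $T=X+\gamma(X)$, which is therefore the estimator.

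For continuously differentiable $f$, the derivative of $X\mapsto f(X)$, in an eigenbasis of $X$, multiplies entry $(i,j)$ by the divided difference $f[\lambda_i,\lambda_j]$, where $f[\lambda,\lambda]=f'(\lambda)$ (Bhatia, 1997, Section V.3). Its divergence is thus $\sum_{i\le j}f[\lambda_i,\lambda_j]$.

Suppose $b\le\frac12$, so that $\Delta=0$. By Lemma 8,

$$\begin{aligned}
&\operatorname{div}U(X)-\operatorname{tr}\{XU(X)\}-\left\{\operatorname{tr}\gamma(X)^2+2\operatorname{div}\gamma(X)\right\}\\
&\qquad=\sum_i\left\{W'(\lambda_i)-\lambda_iU(\lambda_i)-\gamma(\lambda_i)^2\right\}+\sum_{i<j}W[\lambda_i,\lambda_j]\ \ge\ 0.
\end{aligned}$$

Taking expectations and using Stein's identity gives $R(\Theta)-K\le-E\operatorname{tr}\{\Theta U(X)\}$. The right side is nonpositive, since both matrices are positive semidefinite.

Conversely, let $\Theta=\operatorname{diag}(c,\dots,c,0)$, and let $c\to\infty$ with $Z$ fixed. The largest $q-1$ eigenvalues of $X$ tend to infinity. The smallest tends to $Z_{qq}$, and its eigenprojection tends to $e_qe_q^T$, where $e_q$ is the last coordinate vector. Hence $\gamma(X)\to\gamma(Z_{qq})e_qe_q^T$. By Fatou's lemma and (1), the supremum risk is at least $K+b-\frac12$, which exceeds $K$ when $\alpha>2$. $\square$
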